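# Network Slicing without Price Takers: A Deterministic Truthful Auction and a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a network slicing market, $K$ Network Providers (NPs) sell capacity to Service Providers (SPs), who divide it among users with non-concave utilities. If the SPs are price takers and each user is worth at most one, concavification loses at most $K$ in welfare. We determine what happens when the SPs are strategic. We assume that the utility of a user is a nondecreasing function of a weighted sum of its resources, and that the total utility of each SP is at most a public number $s$. We give a deterministic auction with linear prices in which truthful reporting is a dominant strategy. It never exceeds a capacity and loses at most $Ks$ in welfare, for any number of SPs and users. It runs in polynomial time for piecewise linear utilities. We then prove a matching bound. For every fixed $K$ and $\epsilon>0$, and with sufficiently many SPs, no deterministic truthful polynomial-time direct mechanism guarantees a loss of at most $(1-\epsilon)Ks$ for all large $s$, unless P = NP. This holds even when every user is worth at most one. For such mechanisms, incentives raise the worst-case loss from at most one user per NP to one whole SP per NP.

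**Index Terms**—Network Slicing, Mechanism Design, Network Economics, Computational Complexity

## I. Introduction

Network slicing lets a Service Provider (SP) operate a virtual network on infrastructure owned by several Network Providers (NPs). The SP buys capacity in bulk and then decides how to serve its users. Many of these users run inelastic applications, which are of little value until a required rate is reached. The resulting market is not convex, and it may have no competitive equilibrium.

Promponas and Tassiulas [1] address this difficulty by replacing each user's sigmoid utility with its concave envelope. Their clock auction converges to an approximate equilibrium. Up to a regularization term, its error is the sum of the $K$ largest nonconcavities of the users, where $K$ is the number of NPs. The error therefore does not grow with the market.

Their analysis treats the SPs as price takers. However, inelastic demand makes prices easy to move, and one SP among many may bring a clearing price to zero by hiding two users (Section V). The Vickrey–Clarke–Groves (VCG) mechanism removes this incentive, but it must solve an NP-hard welfare problem exactly. This paper asks whether a bounded welfare loss is compatible with both exact incentives and efficient computation, and how small that loss can be.

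### A. Related Work

**Sigmoid Utilities & Concavification:** Sigmoid utilities are a standard model of inelastic traffic [2], and maximizing their sum is NP-hard in general [3]. The error bound in [1] comes from [4] and belongs to the line of Shapley–Folkman estimates that began with [5]. A recent probabilistic refinement is given in [6]. These results take the utilities as given.

**Incentives in Walrasian Markets:** The effect of demand reduction on clearing prices is studied in [7]. The idea of quoting each agent the equilibrium prices of the market without it is not ours. Kovalenkov [8] uses it to obtain strategy-proof mechanisms that are approximately Walrasian in large economies, and [9] gives related asymptotic results. Milgrom and Watt [10] obtain a bounded loss in nonconvex markets, with approximate incentives. Exact incentives can be obtained by splitting the market at random [11], or by pricing from samples of the bidders' distributions [12]. Over-demand caused by ties at equilibrium prices is studied in [13]. Our contribution to this line is a worst-case bound on the overload caused by leave-one-out prices.

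**Truthful Mechanisms in Polynomial Time:** For auctions with large supply, [14] obtains near-optimal welfare with truthfulness in expectation. Deterministic mechanisms obtain a ratio logarithmic in the number of goods [15], or a ratio approaching $e/(e-1)$ for single-minded bidders [16]. Deterministic approximation schemes are known for one good or a constant number of goods, under restrictions on the valuations or with a small violation of supply [17], [18]. In our market the number of goods is arbitrary, and even evaluating a bidder's valuation is NP-hard. Our lower bound follows the direct hardness approach of [19]–[21], which embeds a hard problem in one bidder's choice from its menu.

### B. Contributions

We assume that each SP has total utility at most a public number $s$. In the model of [1], any bound on the number of users of an SP can serve as $s$.

First, we add to each NP a fictitious bidder that always spends $s$. Each SP is then quoted the clearing prices of the concavified market without it. The SPs thus buy at different prices, all at or below the clearing prices of the full market. We prove that, with a suitable rule for ties, the combined extra demand of all the SPs fits within the share of one fictitious bidder. This gives a deterministic truthful auction with loss at most $Ks$ (Theorem 1). It needs no prior distribution and no genericity assumption, and it runs in polynomial time for piecewise linear utilities.

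Second, we prove that $Ks$ is optimal for large $s$, including the constant, among deterministic truthful direct mechanisms that run in polynomial time, unless P = NP (Theorem 2). The bound holds for every fixed $K$, given enough SPs, and places no restriction on the payments. On the same instances, an algorithm that ignores incentives loses at most $K$.

## II. Market Model & Incentives

### A. Market Model

*1) Network Providers:* NP $k\in\{1,\dots,K\}$ has a public capacity $C_k>0$. The NPs are not strategic.

*2) Service Providers & Associated Users:* SP $m\in\{1,\dots,M\}$ has a finite set $\mathcal U_m$ of users, and $m(i)$ denotes the SP of user $i$. User $i$ has a nonzero connectivity vector $\beta_i=(\beta_{ki})_k\in[0,1]^K$, in which a zero entry means no coverage. A resource vector $r_i\succeq0$ gives it the *rate* $\beta_i^Tr_i$ and the utility $u_i(\beta_i^Tr_i)$.

Each $u_i$ is nondecreasing, right-continuous and bounded, with supremum $\bar u_i$. We normalize $u_i(0)=0$, which affects neither incentives nor additive losses. Sigmoid and step functions are special cases.

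**Assumption 1.** There is a public number $s>0$ such that $\sum_{i\in\mathcal U_m}\bar u_i\le s$ for every SP $m$. Reports must obey the same bound.

### B. Intra-Slice Resource Allocation

An SP divides a bundle $x\succeq 0$ among its users as it wishes, so it values the bundle at
$$U_m(x):=\max\Big\{\sum_{i\in\mathcal U_m}u_i(\beta_i^Tr_i):\ r_i\succeq0,\ \sum_{i\in\mathcal U_m}r_i\preceq x\Big\}.$$
The *welfare* of bundles $x_1,\dots,x_M$ is $\sum_mU_m(x_m)$. Let OPT be its maximum subject to $\sum_mx_m\preceq C$. The *loss* is OPT minus the welfare.

At linear prices $c\succ0$, the problem of an SP separates across its users. One unit of rate costs user $i$
$$\pi_i(c):=\min_k c_k/\beta_{ki},$$
where $c_k/0=\infty$. An NP attaining this minimum is *cheapest* for $i$ at $c$. For $\pi>0$, let $Z_i(\pi)$ be the set of maximizers of $u_i(z)-\pi z$ over $z\ge0$. It is nonempty and compact. Its convex hull $\hat Z_i(\pi)$ is the set of rates demanded after concavification. We will use two facts:
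$$\pi>\pi'\ \Rightarrow\ \max Z_i(\pi)\le\min Z_i(\pi'),\tag{1}$$
$$z\in\hat Z_i(\pi)\ \Rightarrow\ \pi z\le\bar u_i.\tag{2}$$
The first follows by adding the two optimality inequalities. The second follows by comparing $\max Z_i(\pi)$ with the rate zero.

Define the convex function
$$V_i(c):=\max_{r\succeq0}\{u_i(\beta_i^Tr)-c^Tr\}\ge0.$$
The maximizers are the vectors that use only cheapest NPs and have a rate in $Z_i(\pi_i(c))$. Their convex hull $\hat D_i(c)$ has the same description, with $\hat Z_i$ in place of $Z_i$. For all $c\succ0$ and $x\succeq0$,
$$U_m(x)-c^Tx\le\sum_{i\in\mathcal U_m}V_i(c),\qquad \mathrm{OPT}\le c^TC+\sum_iV_i(c).\tag{3}$$

### C. Incentives

The *type* of an SP is its list of pairs $(\beta_i,u_i)$, and the whole list is private. A *direct mechanism* receives a reported type from each SP. It returns payments and bundles with $\sum_mx_m\preceq C$. The profit of an SP is its true value $U_m(x_m)$ minus its payment.

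**Definition 1 (Truthfulness).** A deterministic mechanism is *truthful* if, whatever the others report, every SP maximizes its profit by reporting its true type.

In statements about running time, all data are rational numbers written in binary. Each utility is then piecewise linear with finitely many pieces, and jumps are allowed.

## III. Leave-One-Out Auction for the Network Slicing Market

In this section we state the goal of the auction, introduce the equilibria that it uses, describe its steps, and prove its guarantees.

### A. Auction Goal

**Theorem 1.** Under Assumption 1, the auction of Section III-C is deterministic and truthful, and it respects all capacities. Payments are nonnegative. Under truthful reports, every profit is nonnegative and the welfare is at least
$$\mathrm{OPT}-Ks.$$
For piecewise linear utilities, the auction runs in time polynomial in the input length, with $K$ and $M$ part of the input.

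### B. Reserve Equilibria

Market $0$ contains all the SPs, and market $m\ge1$ contains all but SP $m$. Put $\mathcal U_0:=\emptyset$, so that market $j$ omits exactly the users in $\mathcal U_j$.

**Definition 2 (Reserve equilibrium).** A *reserve equilibrium* of market $j$ consists of prices $p^j\succ0$ and vectors $y_i^j$ such that $y_i^j\in\hat D_i(p^j)$ for $i\notin\mathcal U_j$, $y_i^j=0$ for $i\in\mathcal U_j$, and
$$\sum_iy_{ki}^j=C_k-s/p_k^j\quad\text{for every }k.\tag{4}$$
We write $z_i^j:=\beta_i^Ty_i^j$. User $i$ is *fractional* if $z_i^0\notin Z_i(\pi_i(p^0))$.

The term $s/p_k^j$ is the demand of a fictitious bidder with budget $s$, as in a Fisher market [22].

**Lemma 1.** Every market has a reserve equilibrium, and its prices are unique. Moreover, $y^0$ can be chosen so that each NP supplies at most one fractional user.

*Proof.* Consider
$$\mathcal V^j(c):=c^TC-s\sum_k\log c_k+\sum_{i\notin\mathcal U_j}V_i(c).$$
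This function is strictly convex on the positive orthant. It tends to infinity at the boundary and at infinity, so it has a unique minimizer.

Locally, $V_i$ is a maximum of affine functions over a compact set of vectors $r$, with upper semicontinuous dependence on $r$. The subdifferential of such a maximum is the convex hull of the active gradients [23, Th. D.4.4.2]. Hence $\partial V_i(c)=-\hat D_i(c)$, and the condition $0\in\partial\mathcal V^j(p^j)$ is exactly Definition 2.

Now suppose that two fractional users both use NP $k$. Move resources of $k$ from the first to the second, until one of them stops being fractional or the first stops using $k$. Both vectors remain in their demand sets. The move creates no fractional user and no positive entry, and it removes one of the two. Thus at most $K+1$ moves per user are needed. ∎

The next lemma adapts a classical comparison argument for gross substitutes [24].

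**Lemma 2.** For every SP $m$, we have $p^m\preceq p^0$.

*Proof.* Suppose that $\gamma:=\max_kp_k^m/p_k^0>1$, and let $G$ be the set of NPs attaining the maximum. Take a user $i$ with $y^m_{ki}>0$ for some $k\in G$. If $l$ is cheapest for $i$ at $p^0$, then
$$\gamma\frac{p_l^0}{\beta_{li}}\ge\frac{p_l^m}{\beta_{li}}\ge\pi_i(p^m)=\gamma\frac{p_k^0}{\beta_{ki}}\ge\gamma\frac{p_l^0}{\beta_{li}}.$$
Equality holds throughout. Therefore $l\in G$, NP $k$ is cheapest at $p^0$, and $\pi_i(p^m)>\pi_i(p^0)$. By (1),
$$\sum_{k\in G}p_k^0y_{ki}^m\le\pi_i(p^0)z_i^m\le\pi_i(p^0)z_i^0=\sum_{k\in G}p_k^0y_{ki}^0.$$
The inequality between the outer terms is trivial for all other users. Summing over the users and applying (4) gives $|G|s/\gamma\ge|G|s$, a contradiction. ∎

### C. Auction Description

The auction applies the following steps to the reported types.

i. Compute $p^0,p^1,\dots,p^M$, and compute $y^0$ as in Lemma 1.

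ii. For each user $i$ of SP $m$, let $z_i$ be the least element of $Z_i(\pi_i(p^m))$ that is at least $z_i^0$. It exists by Lemma 2 and (1).

iii. Among the NPs that are cheapest for $i$ at $p^m$, call *preferred* those that minimize $p_k^0/\beta_{ki}$. To build $r_i$, keep the entry $y_{ki}^0$ for every $k$ that is cheapest at $p^m$, and set the other entries to zero. Then raise the rate to $z_i$ using one preferred NP, chosen with $y_{ki}^0>0$ whenever possible.

iv. SP $m$ receives $x_m:=\sum_{i\in\mathcal U_m}r_i$ and pays $(p^m)^Tx_m$.

Any remaining choices are made by a fixed rule. Note that $r_i$ uses only preferred NPs and attains $V_i(p^m)$. The rule for ties also gives
$$r_{ki}>0\ \text{ and }\ p_k^m<p_k^0\quad\Rightarrow\quad z_i=\min Z_i(\pi_i(p^m)).\tag{5}$$
To see this, suppose that $\pi_i(p^m)=\pi_i(p^0)$. By Lemma 2, every NP cheapest at $p^0$ is then cheapest at $p^m$. The preferred NP $k$ is therefore cheapest at both price vectors, which forces $p_k^m=p_k^0$. So under the hypothesis of (5) we have $\pi_i(p^m)<\pi_i(p^0)$, and (1) gives the conclusion.

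### D. Auction Feasibility

The main step towards Theorem 1 is to bound the load created by $M$ different price vectors. For each NP, we merge these vectors into one and account for all purchases at the merged prices.

**Lemma 3.** For every NP $k$, the load $X_k:=\sum_ir_{ki}$ is at most $C_k$.

*Proof.* Let $S$ be the set of SPs that buy a positive amount from $k$. We may assume that $S\ne\emptyset$. Choose $\mu\in S$ with the smallest price for $k$, and put $t:=p_k^\mu$. By Lemma 2, $t\le p_k^0$.

**Case 1: $t=p_k^0$.** Let $r_{ki}>0$ and $m=m(i)$. Then $p_k^m=p_k^0$, so
$$\pi_i(p^m)=p_k^0/\beta_{ki}\ge\pi_i(p^0)\ge\pi_i(p^m).$$
The two costs are equal, and step iii keeps all of $y_i^0$. If $i$ is not fractional, then $r_i=y_i^0$. If $i$ is fractional, then $z_i^0>0$, and its extra rate comes from an NP that it already uses.

Hence $r_{ki}>y_{ki}^0$ only if $i$ is fractional and $y_{ki}^0>0$. There is at most one such user, and (2) gives $r_{ki}\le s/t$ for it. By (4), $X_k\le C_k$.

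**Case 2: $t<p_k^0$.** List the set $J:=S\cup\{0\}$ with $0$ first and $\mu$ second. Fix a reserve equilibrium of each market in $S$, and define
$$\tau_j:=t/p_k^j\le1,\qquad q_l:=\max_{j\in J}\tau_jp_l^j.$$
Then $\tau_0<1$, $\tau_\mu=1$, $q_k=t$ and $q\succeq p^\mu$. For $l\ne k$, let $j(l)$ be the first index in the list that attains the maximum defining $q_l$. For each user define a vector $g_i$ by
$$g_{ki}:=r_{ki},\qquad g_{li}:=y_{li}^{j(l)}\quad(l\ne k).$$
We bound $\sum_iq^Tg_i$ in four steps.

*(a) The vector $g_i$ uses only NPs that are cheapest at $q$.*

Let $g_{li}>0$. Put $j=j(l)$ if $l\ne k$, and $j=m(i)\in S$ if $l=k$. Then $l$ is cheapest for $i$ at $p^j$, while $q_l=\tau_jp_l^j$ and $q\succeq\tau_jp^j$. Thus $l$ is cheapest at $q$, and
$$\pi_i(q)=\tau_j\pi_i(p^j).\tag{6}$$
For any NP $l'$ that is cheapest for $i$ at $q$, we have
$$\pi_i(q)=q_{l'}/\beta_{l'i}\ge\tau_jp_{l'}^j/\beta_{l'i}\ge\tau_j\pi_i(p^j).$$
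By (6), both inequalities are equalities. Therefore
$$q_{l'}=\tau_jp^j_{l'},\ \text{ and }l'\text{ is cheapest for }i\text{ at }p^j.\tag{7}$$

*(b) If $r_{ki}=0$, then $g_i\preceq y_i^j$ for a single index $j$. If $r_{ki}>0$, then $g_i\preceq r_i$.*

Suppose that $r_{ki}=0$, and let $l,l'$ be in the support of $g_i$. By (7), $j(l)$ attains the maximum at $l'$, and $j(l')$ attains it at $l$. Each is the first maximizer at its own coordinate, so $j(l)=j(l')$.

Suppose that $r_{ki}>0$ and that $g_{li}>0$ for some $l\ne k$. By (7) with $j=m(i)$, NP $l$ is cheapest for $i$ at $p^{m(i)}$. Since $k$ is preferred,
$$\tau_0p_l^0/\beta_{li}\ge\tau_0p_k^0/\beta_{ki}=t/\beta_{ki}=q_l/\beta_{li}.$$
Hence $j(l)=0$. Step iii keeps the entry $y_{li}^0$, so $g_{li}\le r_{li}$.

*(c) If $i\notin\mathcal U_\mu$, then $\beta_i^Tg_i\le z_i^\mu$.*

First let $r_{ki}>0$ and $m=m(i)$. By (b), it suffices to show that $z_i\le z_i^\mu$. We have
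$$\pi_i(p^m)=p_k^m/\beta_{ki}\ge t/\beta_{ki}\ge\pi_i(p^\mu).$$
If the outer terms differ, apply (1). If they are equal, then $p_k^m=t<p_k^0$, and (5) gives $z_i=\min Z_i(\pi_i(p^\mu))\le z_i^\mu$.

Next let $r_{ki}=0$ and $g_i\ne0$. Let $j$ be the common value of $j(l)$ on the support of $g_i$. By (6),
$$\pi_i(p^j)\ge\tau_j\pi_i(p^j)=\pi_i(q)\ge\pi_i(p^\mu).$$
If the outer terms differ, (1) gives $z_i^j\le z_i^\mu$. If they are equal, then $\tau_j=1$, so $j\ne0$. In this case every $l$ in the support of $g_i$ satisfies $p_l^\mu/\beta_{li}\ge\pi_i(p^\mu)=q_l/\beta_{li}$, so $\mu$ attains the maximum at $l$. As $\mu$ is second in the list, $j=\mu$. In both cases, $\beta_i^Tg_i\le z_i^j\le z_i^\mu$.

*(d) Accounting.*

By (a), $q^Tg_i=\pi_i(q)\beta_i^Tg_i$. For $i\in\mathcal U_\mu$, this is at most $\bar u_i$ by (b), (6) and (2). For every other user, (c) bounds it by $\pi_i(q)z_i^\mu\le q^Ty_i^\mu$. Summing over all users, and using Assumption 1 and (4), we obtain
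$$tX_k+\sum_{l\ne k}q_l\Big(C_l-\frac{s}{p_l^{j(l)}}\Big)\le s+t\Big(C_k-\frac st\Big)+\sum_{l\ne k}q_l\Big(C_l-\frac s{p_l^\mu}\Big).\tag{8}$$
Since $p_l^{j(l)}\ge q_l\ge p_l^\mu$, the sum on the left is at least the sum on the right. Therefore $tX_k\le tC_k$. ∎

### E. Auction Guarantees

It remains to compute the equilibria.

**Lemma 4.** For piecewise linear utilities, a reserve equilibrium can be computed exactly in polynomial time.

*Proof.* Let $(p,y)$ be a reserve equilibrium of market $j$. We first show that $p$ is rational with polynomial bit length.

Link two NPs if some user uses both, and let $G$ be a connected component. The ratio of two linked prices is a ratio of connectivities. Hence the prices in $G$ equal one scalar $\gamma$ times rational numbers of polynomial length.

The endpoints of each interval $\hat Z_i(\pi_i(p))$ are breakpoints of $u_i$, where zero counts as a breakpoint. If this interval is nondegenerate for some user supplied by $G$, then $\pi_i(p)$ is the slope of the chord between two breakpoints. This determines $\gamma$. Otherwise, the rate of every user supplied by $G$ is a breakpoint, and (4) gives
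$$\sum_{k\in G}p_kC_k-\sum_{i\text{ supplied by }G}\pi_i(p)\,\beta_i^Ty_i=|G|s>0.$$
The left side is $\gamma$ times a rational number of polynomial length, which again determines $\gamma$.

By (2) and (4), $p$ lies in the box $s/C_k\le p_k\le(s+\sum_i\bar u_i)/C_k$. Each $V_i$ is a maximum of polynomially many explicit affine functions. The logarithmic term makes $\mathcal V^j$ strongly convex on the box, with a modulus of polynomial bit length.

The ellipsoid method minimizes such a function to accuracy $2^{-b}$ in time polynomial in $b$ and the input length [25]. By strong convexity, this locates $p$ to any polynomial number of bits. Continued fractions then recover $p$ exactly [25]. Given $p$, the conditions on $y$ form a linear program. ∎

We can now prove Theorem 1.

*Proof of Theorem 1.* Lemma 3 gives feasibility for all admissible reports.

The vector $p^m$ does not depend on the report of SP $m$. By (3), no report earns more than $\sum_{i\in\mathcal U_m}V_i(p^m)$, evaluated for the true users. The truthful report earns this amount, which is nonnegative. Payments are nonnegative because prices are positive.

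For the welfare, let $z_i^+$ be the least element of $Z_i(\pi_i(p^0))$ that is at least $z_i^0$. Step ii and (1) give $z_i\ge z_i^+$. Therefore
$$u_i(z_i)\ge u_i(z_i^+)=V_i(p^0)+\pi_i(p^0)z_i^+\ge V_i(p^0)+(p^0)^Ty_i^0.$$
Summing, and then applying (4) and (3),
$$\sum_iu_i(z_i)\ge\sum_iV_i(p^0)+(p^0)^TC-Ks\ge\mathrm{OPT}-Ks.\tag{9}$$

The running time follows from $M+1$ applications of Lemma 4 and from the procedure in Lemma 1. ∎

**Remark 1.** The welfare bound is already attained by the vectors $r_i$, so no SP needs to solve its intra-slice problem. Also, every user receives at least its rate $z_i^0$ in the full reserve equilibrium.

**Remark 2.** Suppose that $\bar u_i\le1$ for all users and that incentives are ignored. Treating each user as a separate SP, with $s=1$, gives loss at most $K$. This is the familiar Shapley–Folkman bound [4].

When users bid for themselves, a bound on their demand can replace the bound on their utility.

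**Corollary 1.** Let $0<\eta<1$, and let every SP have one user. In place of Assumption 1, suppose that each true or reported $u_i$ is constant from some rate $\bar z_i$ onward, where $\bar z_i\le\eta\beta_{ki}C_k$ whenever $\beta_{ki}>0$. Run the auction with capacities $(1-\eta)C$ and any $s>0$. It is truthful, respects the capacities $C$, and has welfare at least $(1-\eta)\mathrm{OPT}-Ks$.

*Proof.* Assumption 1 was used only twice, both times in Lemma 3. Since prices are positive, $z_i\le\bar z_i$. In Case 1, the exceptional user now takes at most $\eta C_k$. In Case 2, the only user of $\mu$ has $r_{ki}>0$, so $q^Tg_i\le tz_i/\beta_{ki}\le t\eta C_k$. This bound replaces the first term $s$ on the right of (8). In both cases $X_k\le(1-\eta)C_k+\eta C_k$. Finally, apply the first inequality of (9) with $(1-\eta)C$, and use $V_i\ge0$ and (3). ∎

Here $s$ may be arbitrarily small, and the factor $1-\eta$ does not depend on $K$.

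## IV. Optimality of the Welfare Loss

### A. Linear Prices

Consider any mechanism that quotes each SP linear prices independent of its report and gives it an optimal bundle at those prices. Such a mechanism cannot improve on $Ks$, regardless of its running time.

To see this, let $s$ be an integer, let $0<\delta<1$, and let every capacity be $s-\delta$. Attach one SP to each NP. Its $s$ users have connectivity one to that NP, connectivity zero to the others, and utility $\lambda\min\{z,1\}$. The SP must be quoted a price of at least one, since otherwise the report $\lambda=1$ would exceed the capacity. If all SPs have $\lambda=1-\delta$, nothing of value is sold. The loss is $K(1-\delta)(s-\delta)$, which tends to $Ks$ as $\delta\to0$.

### B. Arbitrary Payments

We now show that nonlinear payments do not help a deterministic mechanism that runs in polynomial time.

**Theorem 2.** Fix $K\ge1$ and $0<\epsilon<1$. There is a number $M$ with the following property. Consider markets with $K$ NPs and $M$ SPs, in which each SP has at most $s$ users and each utility is a single step of height at most one. Suppose that a deterministic truthful direct mechanism, which may know $s$, runs in polynomial time. If it has loss at most $(1-\epsilon)Ks$ on these markets for all sufficiently large $s$, then P = NP.

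The proof finds two bundles between which one SP is almost indifferent. It then makes the value of one of them depend on an instance of Subset Sum, which is NP-complete [26].

*Proof.* Fix a rational $\delta$ with $0<\delta<\epsilon/7$, and an integer $L$ with $(1-\delta)^L\le\delta$. Put $M:=KL$, and attach $L$ SPs to each NP. Their users have connectivity one to that NP and zero to the others.

Let $a_1,\dots,a_n$ and $b\le A:=\sum_ja_j$ be positive integers. We must decide whether some of the $a_j$ sum to $b$. Set
$$Q:=(A+1)^4,\qquad N:=\lceil(1-\delta)s\rceil,$$
and let $D$ be the least power of two with $D\ge32s^2Q$. Choose the integer $s$ large enough for the welfare guarantee to apply, and so that
$$L\le N,\qquad N+n+\log_2D+3\le s.$$
A value of $s$ polynomial in the input length suffices. Give each NP the capacity $Y:=ND$.

We use types $(\lambda,\mathcal A)$, where $0<\lambda\le1$ and $\mathcal A$ is a multiset of at most $s$ integers in $[0,D]$. Each positive $a\in\mathcal A$ represents a user with utility $(\lambda a/D)\mathbf 1\{z\ge a\}$. The *quantity* of an SP is the integer part of what it receives from its own NP. Its value is $\lambda/D$ times the largest subset sum of $\mathcal A$ that does not exceed its quantity.

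The *linear type* $\lambda$ has the multiset $1,2,4,\dots,D/2$ together with $N$ copies of $D$. It values each quantity $x\in\{0,\dots,Y\}$ at $\lambda x/D$. For fixed reports of the others, let $x(\lambda)$ be the quantity that the linear type $\lambda$ receives. Adding the two truthfulness inequalities for a pair of linear types shows that $x(\cdot)$ is nondecreasing.

*Step 1: Finding an SP whose report matters.* We claim that, for some SP and some linear types in $\{\delta,1-\delta\}$ for the others,
$$x(1-\delta)\ge x(\delta)+D.\tag{10}$$

Suppose not. Give each SP, independently, the linear type $1-\delta$ with probability $\delta$ and the linear type $\delta$ otherwise. Conditional on the other types, the quantity of an SP never exceeds its conditional mean by more than $D$. The mean of its own $\lambda$ is at most $2\delta$. Since the quantities sum to at most $KY$, the expected welfare is at most
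$$2\delta(KY+MD)/D=2\delta K(N+L)\le4\delta KN.$$

On the other hand, each NP has an SP of type $1-\delta$ with probability at least $1-\delta$. The expectation of OPT is thus at least $(1-\delta)^2KN$. The expected loss is at least
$$(1-6\delta)KN\ge(1-7\delta)Ks>(1-\epsilon)Ks,$$
a contradiction.

We find an SP and a profile satisfying (10) by running the mechanism on all $2^M$ profiles, a constant number. The other reports stay fixed from now on.

*Step 2: Locating a threshold.* Bisect $[1-\delta,1]$ repeatedly, always keeping a half on which $x(\cdot)$ increases least. After $\lfloor\log_2Y\rfloor+1$ rounds the increase is below one, and hence zero. We obtain $\nu<\nu'\le 1$ with
$$x(\nu)=x(\nu')=:T_1\ge x(\delta)+D.$$
Put $\xi:=\min\{(\nu'-\nu)/2,\ \delta/(3Y)\}$. A second bisection, on $[\delta,\nu]$, finds $\lambda_0<\lambda_1$ with
$$\lambda_1-\lambda_0\le\xi,\qquad T_0:=x(\lambda_0)<x(\lambda_1)=T_1.$$
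Set $\lambda:=\lambda_1+\xi$, so that $\lambda_1<\lambda<\nu'$. Both searches take polynomial time, and all these numbers have polynomial bit length.

*Step 3: Encoding the instance.* We construct a multiset $\mathcal A$ for which $T_0$ is always a subset sum, while $T_1$ is a subset sum exactly when the instance has a solution.

Let $\Theta:=\{0,\ T_0,\ -T_1,\ T_0-T_1\}$. The four intervals $[h,Ah]$ with $h\in\{1,A+1,(A+1)^2,(A+1)^3\}$ are disjoint, and $\Theta$ has at most three nonzero elements. Choose $h$ so that $[h,Ah]$ contains no $|\theta|$ with $\theta\in\Theta$. Note that $Ah<Q$.

Next consider the $16s+1$ candidates $H=D-2Q\ell$ with $0\le\ell\le16s$. For each $\theta\in\Theta$ and each integer $v$ with $0<|v|\le2s$, at most one candidate satisfies $|vH+\theta|<Q$. There are at most $16s$ such pairs, so some candidate $H$ satisfies none of these inequalities. Then $D(1-1/s)\le H\le D$, and for all $\theta\in\Theta$ and all integers $v,w$,
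$$vH+wh+\theta\ne0\quad\text{if }|v|\le2s,\ |w|\le A,\ (v,w)\ne(0,0).\tag{11}$$

Since $T_1\ge D>bh$, we can divide with remainder:
$$T_0=j_0H+e_0,\qquad T_1-bh=j_1H+e_1,\qquad 0\le e_0,e_1<H.$$
Here $0\le j_0,j_1\le Y/H\le N+1$. Let $\mathcal A$ consist of $N+1$ copies of $H$, the numbers $e_0$ and $e_1$, and the numbers $ha_1,\dots,ha_n$. It has at most $s$ elements, each at most $D$.

By construction $T_0$ is a subset sum, and so is $T_1$ if the instance has a solution. Conversely, take a subset with sum $T_1$. Suppose that it contains $j$ copies of $H$, the elements $ha_\ell$ for $\ell\in I$, and $\chi_0,\chi_1\in\{0,1\}$ copies of $e_0,e_1$. Then
$$(j-\chi_0j_0-\chi_1j_1)H+\Big(\sum_{\ell\in I}a_\ell-\chi_1b\Big)h+\big[\chi_0T_0+(\chi_1-1)T_1\big]=0.$$
The term in square brackets belongs to $\Theta$. By (11), the coefficients of $H$ and $h$ vanish, and hence so does that term. Since $0\le T_0<T_1$, this forces $\chi_1=1$. Therefore $\sum_{\ell\in I}a_\ell=b$.

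*Step 4: Reading the answer.* Submit the type $(\lambda,\mathcal A)$, and let $x^*$ be the quantity that it receives. We claim that $x^*=T_1$ if and only if the instance has a solution.

Multiply all values and payments by $D$. Let $P^*$, $P_0$ and $P_1$ be the payments of $(\lambda,\mathcal A)$ and of the linear types $\lambda_0$ and $\lambda_1$. The linear types $\lambda_1$ and $\nu'$ receive the same quantity, so by truthfulness both pay $P_1$. Neither gains by reporting $(\lambda,\mathcal A)$, so
$$P^*-P_1\ge\lambda_1(x^*-T_1),\qquad P^*-P_1\ge\nu'(x^*-T_1).\tag{12}$$

Suppose that the instance has a solution. The type $(\lambda,\mathcal A)$ can earn $\lambda T_1-P_1$ by reporting $\lambda_1$, and its truthful profit is at most $\lambda x^*-P^*$. Thus $\lambda(x^*-T_1)\ge P^*-P_1$. Together with (12) and $\lambda_1<\lambda<\nu'$, this gives $x^*=T_1$.

Suppose that the instance has no solution, but $x^*=T_1$. By (12), $P^*\ge P_1$. As $T_1$ is not a subset sum, the truthful profit is at most $\lambda T_1-P_1-\lambda$. Truthfulness for the linear type $\lambda_0$ gives $\lambda_0T_0-P_0\ge\lambda_0T_1-P_1$. By reporting $\lambda_0$, the type $(\lambda,\mathcal A)$ would therefore earn
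$$\lambda T_0-P_0\ge\lambda T_1-P_1-(\lambda-\lambda_0)(T_1-T_0)\ge\lambda T_1-P_1-2\xi Y.$$
Since $2\xi Y<\delta\le\lambda$, this deviation is profitable, a contradiction.

Subset Sum is thus decided with polynomially many calls to the mechanism. ∎

**Remark 3.** The reduction reads only allocations. It does not require individual rationality or computable payments. By Remark 2, a loss of at most $K$ is attainable in polynomial time on all these markets when incentives are ignored. VCG attains zero loss when running time is ignored. The loss $Ks$ arises from requiring both properties together.

**Remark 4.** Theorem 2 uses exact truthfulness and numbers written in binary. It does not cover randomized mechanisms, or mechanisms that ask the SPs to solve their NP-hard intra-slice problems.

## V. Numerical Example

Consider one NP and $100$ SPs. Each SP has $s=10$ users, with connectivity one and utility $\mathbf 1\{z\ge1\}$.

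Suppose first that $C=999$, and that the concavified market is cleared at a common price with no reserve. The price is one, and every SP has zero profit. An SP that hides two users leaves part of the capacity unsold. The price falls to zero, and that SP earns eight. Thus a bidder with one percent of the demand controls the price.

The table gives the outcome of the leave-one-out auction, obtained directly from (4).

| $C$ | $p^0$ | $p^m$ | Users served | OPT |
|---|---|---|---|---|
| 999 | 1 | 1 | 989 | 999 |
| 1001 | 1 | 10/11 | 1000 | 1000 |
| 1020 | 1/2 | 1/3 | 1000 | 1000 |

In the first row, the reserve stays unsold and the loss is exactly $Ks$. In the second row, the full reserve equilibrium serves $991$ users. The lower prices $p^m$ attract nine more, and the reserve absorbs them. A smaller budget $s'<10$ for the fictitious bidder would fail: for $990+s'<C<1000$, every $p^m$ is below one, and the demand of $1000$ exceeds the capacity.

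## VI. Concluding Remarks

We studied a network slicing market in which the SPs are strategic and each has total utility at most a public number $s$. Leave-one-out prices, together with one fictitious bidder per NP, give dominant strategies and a welfare loss of at most $Ks$. Unless P = NP, this loss is asymptotically optimal among deterministic truthful direct mechanisms that run in polynomial time.

The auction uses exact equilibria. For logistic utilities its incentive, feasibility and welfare guarantees hold, but our running time bound covers only piecewise linear utilities. We leave open the case of strategic NPs, and whether randomization can bring the loss close to $K$ when the number of NPs is large.
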